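\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\cX}{\mathcal{X}}
\newcommand{\Cn}{\mathcal{C}^{(n)}}
\newcommand{\Dn}{\mathcal{D}^{(n)}}
\newcommand{\phin}{\phi^{(n)}}
\newcommand{\psin}{\psi^{(n)}}
\newcommand{\Phin}{\Phi^{(n)}}
\newcommand{\Psin}{\Psi^{(n)}}
\newcommand{\pe}{p_{\mathrm{e}}^{(n)}}
\newcommand{\MI}{\Delta_{\mathrm{MI}}^{(n)}}
\newcommand{\step}[2]{\stackrel{\mathrm{(#1)}}{#2}}
\newcommand{\head}[1]{\smallskip\noindent\underline{\textit{#1:}}\ }

\begin{document}

\title{Secure Source Coding under the Mutual Information Criterion:
Short Proofs of Universal Coding and the Strong Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
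\maketitle

\begin{abstract}
This paper gives short proofs of the coding theorems of Oohama and
Santoso for fixed-length source encryption. The plaintext $X$ and the
key $K$ are independent memoryless sources on a finite alphabet, the
error probability must be at most $\varepsilon\in(0,1)$, and the mutual
information between plaintext and ciphertext must be at most
$\delta\in(0,\infty)$. For all such $\varepsilon$ and $\delta$, the
optimal rate is $H(X)$ if $H(X)<H(K)$, and no rate is admissible if
$H(X)>H(K)$. For the direct part we list all sequences by type and add
the positions of the plaintext and the key modulo an integer. This
explicit universal cipher is an exact one-time pad outside a set of
leftover keys. Counting those keys gives the secrecy exponent of Oohama
and Santoso, with a smaller prefactor at every block length. For the
converse we decrypt the ciphertext with every typical key and apply the
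log-sum inequality once.
\end{abstract}

\section{Introduction}

A sender who shares a key with the receiver wants a ciphertext that is
short and that says little about the message. Shannon~\cite{Shannon}
showed that perfect secrecy with exact decryption needs a key whose
entropy is at least that of the message. His cipher system has since
been studied under many weaker requirements. For instance, Merhav and
Arikan~\cite{MA} measured secrecy by the number of guesses of a
wiretapper, and Dodis~\cite{Dodis} bounded the key length when both
secrecy and decryption are imperfect.

Our subject is a result of Oohama and Santoso~\cite{OS}, which follows
their work on distributed encryption~\cite{OSdist} and has a
variable-length companion~\cite{OSvar}. They take the plaintext and the
key to be independent discrete memoryless sources and measure leakage by
mutual information. They show that one sequence of ciphers of rate $R$
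has exponentially small error and leakage for all distributions with
$H(X)<R<H(K)$. They also prove a strong converse: $R\ge H(X)$ and
$H(K)\ge H(X)$ are necessary even if the error is only bounded away from
one and the leakage is only bounded.

The direct part in~\cite{OS} compresses the key by a random affine map
over a finite field. Its analysis bounds an expected divergence for each
type, selects one map that is good for all types, and then estimates the
resulting sum (Lemmas 4--8, Corollary 3 and Appendices C and D there).
The converse uses a variant of the Birkhoff--von Neumann theorem, four
lemmas on a conditioned distribution (Lemmas 1 and 9--12 there), and the
strong converse for source coding. We know of no other proof of the full
result.

We prove all three theorems of~\cite{OS} from two observations.
\begin{itemize}
\item[1)] List the sequences type by type, and use as the pad the
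position of the key modulo $M$. Any $M$ consecutive keys of one type
give an exactly uniform pad. So the leakage is at most $\log M$ times
the probability of the keys left over, and each type has fewer than $M$
of them.
\item[2)] Decrypting with every typical key gives a list of at most
about $2^{nH(K)}$ candidates. The list contains the plaintext with
probability bounded away from zero. If $H(K)<H(X)$, this forces a
leakage linear in $n$.
\end{itemize}
The proofs need only the basic rules for mutual information, the log-sum
inequality and the weak law of large numbers.

Both observations have classical roots. Coding the types of small
entropy is the standard universal source code~\cite{CK}; see~\cite{KS}
for an ordering by type close to ours. Drawing uniform randomness from
the position of a sequence in its type class is due to
Elias~\cite{Elias}, and was developed by Seroussi and
Weinberger~\cite{SW}. Universal extraction with a fixed output length
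was studied by Oohama and Sugano and by Hayashi;
see~\cite[Sec.~VIII]{Hayashi}. The test that tries all keys is the one
used by Dodis~\cite{Dodis}, and exhaustive key search also appears
in~\cite{MA}. Turning a test into a lower bound on mutual information is
the argument of Han and Verd\'u~\cite{HV}. Our contribution is to show
that these devices give the theorems of~\cite{OS} in a few lines,
including the bounds at finite block length.

\section{Source Encryption Framework}

\subsection{Preliminaries}

\head{Source of Information and Key}
Let $\cX$ be a finite set with $q:=|\cX|\ge2$, and let
$\mathcal{P}(\cX)$ be the set of distributions on $\cX$. The plaintext
$\bm X$ and the key $\bm K$ are independent random elements of $\cX^n$
with product distributions $p_X^n$ and $p_K^n$. The entropies of $p_X$
and $p_K$ are written $H(X)$ and $H(K)$.

\head{Other Notation}
Logarithms are binary, $D(\cdot\|\cdot)$ is the relative entropy, and
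$[t]^+:=\max\{0,t\}$. A minimum or infimum over the empty set is
$+\infty$, and $2^{-\infty}=0$. We identify $\mathbb{Z}_M$ with
$\{0,\dots,M-1\}$.

\subsection{Basic System Description}

A cryptosystem consists of a finite set $\Cn$ and two maps
\[
\Phin:\cX^n\times\cX^n\to\Cn,\quad
\Psin:\cX^n\times\Cn\to\cX^n .
\]
The sender publishes $C^{(n)}:=\Phin(\bm K,\bm X)$. The receiver, who
knows the key, outputs $\widehat{\bm X}:=\Psin(\bm K,C^{(n)})$. As
in~\cite{OS}, every cryptosystem is subject to the following
requirement.

\textbf{Condition}: There is a keyless encoder and decoder
$(\phin,\psin)$ with
\[
\Psin(\bm k,\Phin(\bm k,\bm x))=\psin(\phin(\bm x))
\quad\text{for all }\bm k,\bm x .
\]
Thus the set $\Dn$ of correctly decrypted plaintexts is the same for
every key.

\section{Problem Set Up and Main Results}

\subsection{Problem Set Up}

\head{Reliability and Security Criteria}
The error probability and the leakage are
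\[
\pe:=\Pr\{\bm X\notin\Dn\},\qquad \MI:=I(\bm X;C^{(n)}).
\]

\begin{definition}
Fix $\delta_0>0$, and let
$(\varepsilon,\delta)\in(0,1)\times(0,\delta_0]$. Call a real number $R$
$(\varepsilon,\delta)$-admissible if some sequence of cryptosystems has
$\limsup_n\frac1n\log|\Cn|\le R$ and satisfies $\pe\le\varepsilon$ and
$\MI\le\delta$ for all large $n$.
\end{definition}

\begin{definition}
Write $R_{\inf}(\varepsilon,\delta|p_X,p_K)$ for the infimum of the
$(\varepsilon,\delta)$-admissible rates, and $R_{\inf}(p_X,p_K)$ for its
supremum over $(\varepsilon,\delta)\in(0,1)\times(0,\delta_0]$.
\end{definition}

\subsection{Main Results}

The exponents of~\cite{OS} are
\begin{align*}
E(R|p_X)&:=\min_{P\in\mathcal{P}(\cX):\,H(P)\ge R}D(P\|p_X),\\
F(R|p_K)&:=\min_{P\in\mathcal{P}(\cX)}
\bigl\{[H(P)-R]^++D(P\|p_K)\bigr\}.
\end{align*}

\begin{property}\label{pr:pos}
$E(R|p_X)>0$ exactly when $R>H(X)$, and $F(R|p_K)>0$ exactly when
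$R<H(K)$.
\end{property}

\textit{Proof:}
Each exponent minimizes a nonnegative lower semicontinuous function over
a compact set, so it is zero exactly when that function has a zero
there. For $E$ this means $P=p_X$ and $H(P)\ge R$. For $F$ it means
$P=p_K$ and $H(P)\le R$.
\hfill\IEEEQED

\smallskip
Put
\[
N:=(n+1)^q,\quad \gamma_n:=\tfrac1n\log(2qN),\quad R_n:=R+\gamma_n .
\]
Here $\gamma_n$ and $R_n$ have the same values as in~\cite{OS}.

\begin{theorem}[Direct Coding Theorem]\label{th:direct}
For every $R>0$ and $n\ge1$ there is a cryptosystem such that, for all
$p_X,p_K\in\mathcal{P}(\cX)$,
\begin{align}
&R_n-\tfrac1n\log q\le\tfrac1n\log|\Cn|\le R_n,\label{eq:rate}\\
&\pe\le(n+1)^q\,2^{-nE(R|p_X)},\label{eq:err}\\
&\MI\le2nR_n\,q\,(n+1)^{2q}\,2^{-nF(R|p_K)}.\label{eq:sec}
\end{align}
\end{theorem}

The proof is in Section~\ref{sec:direct}. Theorem~1 of~\cite{OS} is this
statement with the prefactor $(2R_n+1)q(n+1)^{4q}$ in \eqref{eq:sec}.
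That prefactor is larger than ours, since $n\le(n+1)^{2q}$. As
$\gamma_n\to0$, Theorem~\ref{th:direct} and Property~\ref{pr:pos} give
the next statement at once.

\begin{corollary}\label{cor:direct}
The cryptosystems of Theorem~\ref{th:direct} have
$\frac1n\log|\Cn|\to R$. Whenever $H(X)<R<H(K)$, they satisfy
\begin{align*}
\liminf_{n\to\infty}\,-\tfrac1n\log\pe&\ge E(R|p_X)>0,\\
\liminf_{n\to\infty}\,-\tfrac1n\log\MI&\ge F(R|p_K)>0,
\end{align*}
so $R$ is admissible for every $(\varepsilon,\delta)$. In particular,
$R_{\inf}(p_X,p_K)\le H(X)$ if $H(X)<H(K)$.
\end{corollary}

For the converse, let
\[
R^{\star}(p_X,p_K):=
\begin{cases}
H(X)&\text{if }H(X)\le H(K),\\
+\infty&\text{if }H(X)>H(K).
\end{cases}
\]

\begin{theorem}[Converse Coding Theorem]\label{th:conv}
For all $(\varepsilon,\delta)\in(0,1)\times(0,\delta_0]$,
\[
R^{\star}(p_X,p_K)\le R_{\inf}(\varepsilon,\delta|p_X,p_K)
\le R_{\inf}(p_X,p_K).
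\]
\end{theorem}

The proof is in Section~\ref{sec:conv}. When $H(X)<H(K)$, the bounds of
Corollary~\ref{cor:direct} and Theorem~\ref{th:conv} meet, which proves
the strong converse property.

\begin{theorem}\label{th:main}
If $H(X)<H(K)$, then for all
$(\varepsilon,\delta)\in(0,1)\times(0,\delta_0]$,
\[
R_{\inf}(\varepsilon,\delta|p_X,p_K)=R_{\inf}(p_X,p_K)=H(X).
\]
\end{theorem}

Theorems~\ref{th:conv} and~\ref{th:main} are Theorems 2 and 3
of~\cite{OS}. As in that paper, only the lower bound is asserted when
$H(X)=H(K)$.

\section{Proofs of Theorems \ref{th:direct} and \ref{th:conv}}

In this section we drop the superscript $(n)$ from the maps and from the
ciphertext $C$.

\subsection{Proof of Theorem \ref{th:direct}}\label{sec:direct}

The type of $\bm x\in\cX^n$ is its empirical distribution. Let $T_P$ be
the class of sequences of type $P$. Each letter occurs between $0$ and
$n$ times, so there are at most $N$ types. For $\bm x\in T_P$ and
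$p\in\mathcal{P}(\cX)$,
\begin{equation}\label{eq:types}
p^n(\bm x)=2^{-n[H(P)+D(P\|p)]},\qquad |T_P|\le2^{nH(P)}.
\end{equation}
The identity rewrites $p^n(\bm x)=\prod_u p(u)^{nP(u)}$. The inequality
is $P^n(T_P)\le1$.

\head{Encryption Scheme}
Let $M:=\lfloor2^{nR_n}\rfloor$ and $\Cn:=\mathbb{Z}_M$. Then
\begin{equation}\label{eq:M}
qN2^{nR}=\tfrac12\,2^{nR_n}\le M\le2^{nR_n},
\end{equation}
which gives \eqref{eq:rate} because $q\ge2$.

List $\cX^n$ one type class after another, in order of nondecreasing
entropy, and number the positions from $0$. Let $\phi(\bm x)$ be the
position of $\bm x$ modulo $M$. For $j\in\mathbb{Z}_M$, let $\psi(j)$ be
the sequence in position $j$, or the first sequence if $j\ge q^n$. With
arithmetic in $\mathbb{Z}_M$, define
\[
\Phi(\bm k,\bm x):=\phi(\bm x)+\phi(\bm k),\quad
\Psi(\bm k,c):=\psi(c-\phi(\bm k)).
\]
This system satisfies the Condition and does not depend on $p_X$ or
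$p_K$.

\head{Reliability Analysis}
Every sequence in a position below $M$ is decrypted correctly. The
sequences whose type has $H(P)<R$ come first in the list, and by
\eqref{eq:types} and \eqref{eq:M} there are at most $N2^{nR}\le M$ of
them. Hence, by \eqref{eq:types},
\[
\pe\le\sum_{P:\,H(P)\ge R}2^{-nD(P\|p_X)}\le N2^{-nE(R|p_X)},
\]
where the sum runs over types. This is \eqref{eq:err}.

\head{Security Analysis}
Cut each class $T_P$ into $\lfloor|T_P|/M\rfloor$ blocks of $M$
consecutive sequences, and call its remaining sequences \emph{leftover}.
There are at most $\min\{|T_P|,M\}$ of these in $T_P$. Let $J=1$ if
$\bm K$ is leftover, and $J=0$ otherwise.

The keys in one block are equally likely, and $\phi$ maps the block
bijectively onto $\mathbb{Z}_M$. So, given $J=0$, the pad $\phi(\bm K)$
is uniform and independent of $\bm X$, which makes $C$ independent of
$\bm X$. Therefore
\begin{align}
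\MI\le I(\bm X;C,J)&\step{a}{=}I(\bm X;C|J)\notag\\
&\step{b}{\le}\Pr\{J=1\}\log M.\label{eq:leak}
\end{align}
Step (a) holds because $J$ is a function of $\bm K$, hence independent
of $\bm X$. In step (b), the case $J=0$ contributes nothing, and in the
case $J=1$ we use that $C$ takes at most $M$ values.

It remains to count the leftover keys:
\begin{align}
&\Pr\{J=1\}\notag\\
&\step{a}{\le}\sum_P\min\{2^{nH(P)},2^{nR_n}\}\,
2^{-n[H(P)+D(P\|p_K)]}\notag\\
&\step{b}{\le}2^{n\gamma_n}\sum_P2^{-n\{[H(P)-R]^++D(P\|p_K)\}}\notag\\
&\step{c}{\le}2qN^2\,2^{-nF(R|p_K)}.\label{eq:left}
\end{align}
Step (a) uses \eqref{eq:types} and \eqref{eq:M}. Step (b) uses
\[
H(P)-\min\{H(P),R_n\}\ge[H(P)-R]^+-\gamma_n .
\]
Step (c) uses $2^{n\gamma_n}=2qN$ and that there are at most $N$ types.
Since $\log M\le nR_n$, \eqref{eq:leak} and \eqref{eq:left} give
\eqref{eq:sec}.
\hfill\IEEEQED

\begin{remark}
The security analysis uses nothing about the summand $\phi(\bm X)$
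except that it is a function of $\bm X$. So \eqref{eq:sec} remains true
when the same pad is added to any prescribed source encoder with values
in $\mathbb{Z}_M$, for any plaintext independent of the key. Our pad is
not in general an affine function of the key, as the one built
in~\cite{OS} is; the theorems there do not ask for this.
\end{remark}

\subsection{Proof of Theorem \ref{th:conv}}\label{sec:conv}

The second inequality holds by definition. For the first, let $R$ be
$(\varepsilon,\delta)$-admissible and take a sequence of cryptosystems
that shows this. We must prove $R\ge H(X)$ and $H(K)\ge H(X)$.

Fix $\gamma>0$, put $\alpha:=(1-\varepsilon)/2$, and let
\begin{align*}
\mathcal{A}&:=\{\bm x:p_X^n(\bm x)\le2^{-n[H(X)-\gamma]}\},\\
\mathcal{B}&:=\{\bm k:p_K^n(\bm k)\ge2^{-n[H(K)+\gamma]}\}.
\end{align*}
Then $|\mathcal{B}|\le2^{n[H(K)+\gamma]}$. By the weak law of large
numbers, $p_X^n(\mathcal{A})\to1$ and $p_K^n(\mathcal{B})\to1$. Since
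$\pe\le\varepsilon$ eventually, for all large $n$ we have
\begin{equation}\label{eq:good}
\Pr\{\bm X\in\mathcal{A}\cap\Dn,\ \bm K\in\mathcal{B}\}\ge\alpha .
\end{equation}

\head{Bound on the Rate}
For any fixed $\bm k$, the range of $\Psi(\bm k,\cdot)$ contains $\Dn$.
So $|\Dn|\le|\Cn|\le2^{n(R+\gamma)}$ for large $n$, and \eqref{eq:good}
gives
\[
\alpha\le p_X^n(\mathcal{A}\cap\Dn)\le2^{-n[H(X)-R-2\gamma]}.
\]
Letting $n\to\infty$ shows that $R\ge H(X)-2\gamma$.

\head{Bound on the Key Entropy}
For each ciphertext $c$, form the list
\[
\mathcal{L}(c):=\mathcal{A}\cap\{\Psi(\bm k,c):\bm k\in\mathcal{B}\}.
\]
Let $a$ and $b$ be the probabilities of the set
$\{(\bm x,c):\bm x\in\mathcal{L}(c)\}$ under the joint distribution of
$(\bm X,C)$ and under the product of its marginals, respectively. By
\eqref{eq:good} we have $a\ge\alpha$, and so $b>0$. Each list consists
of at most $|\mathcal{B}|$ members of $\mathcal{A}$, so
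\[
b\le\max_c\,p_X^n(\mathcal{L}(c))\le2^{-n[H(X)-H(K)-2\gamma]}.
\]
Hence, for all large $n$,
\begin{align*}
\delta\ge I(\bm X;C)
&\step{a}{\ge}a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\\
&\step{b}{\ge}\alpha\log\frac1b-1\\
&\ge\alpha n[H(X)-H(K)-2\gamma]-1 .
\end{align*}
Step (a) is the log-sum inequality on the set above and on its
complement; the second term is read as $0$ if $a=1$. Step (b) uses
$a\ge\alpha$, $0<b\le1$, and that the binary entropy of $a$ is at most
$1$. Letting $n\to\infty$ shows that $H(K)\ge H(X)-2\gamma$.

Since $\gamma>0$ was arbitrary, both required inequalities follow.
\hfill\IEEEQED

\section{Conclusions}

We have reproved the universal coding theorem and the strong converse
of~\cite{OS} for independent memoryless plaintext and key. A single
explicit map both compresses the plaintext and extracts the pad, and the
secrecy bound comes from counting leftover keys. The converse comes from
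one list of candidate plaintexts. The random affine encoders, the
divergence estimates for each type, the Birkhoff--von Neumann lemma and
the entropy bounds for the conditioned source are no longer needed.

\end{document}
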